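# With one block per variable, One-in-Two Matching encodes XOR exactly up to length five

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reduction of Caracciolo, Fichera and Sportiello from Satisfiability to One-in-Two Matching, a clause on $k$ variables is represented by a $2k\times2k$ matrix of zeroes and ones. An assignment selects a $k\times k$ principal minor, which must contain a perfect matching exactly when the clause is satisfied. Such a *compact encoding* exists for every clause of length at most four. A count shows that some longer clauses have none, but does not identify one.

We prove that the XOR clause has a compact encoding if and only if $k\le5$. It can be encoded at every length if the matrix is padded with blocks fixed to constants, and for large $k$ the least number of these blocks lies between $k/15$ and $2k$. The lower bound comes from a general fact: a clause encoded with $o(k)$ constant blocks, and false only on subcubes of dimension $o(k)$, has at most $2^{k/2+o(k)}$ falsifying assignments. The exponent $1/2$ is optimal. Finally, for large $k$, the clause "not exactly $w$ variables are true" has a compact encoding if and only if $w\in\{0,1,k-1,k\}$. Our lower bounds do not cover encodings with free auxiliary variables.

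## 1 Introduction

The size of a reduction between NP-complete problems depends on which constraints the target problem can express directly. Any other constraint must first be broken into smaller ones, and each piece needs its own gadget.

One-in-Two Matching asks for a perfect matching $\pi$ of a bipartite graph such that, for each $i$, exactly one of $\pi(2i-1)=2i-1$ and $\pi(2i)=2i$ holds. Caracciolo, Fichera and Sportiello [1] proved it NP-complete. Their gadget for a clause is a matrix with one $2\times2$ diagonal block per variable. They gave such matrices for several infinite families, among them all clauses which confine the number of true variables to a range. By a computer search they also compiled a dictionary covering every truth table of length four.

We ask how far this dictionary extends, and answer the question for XOR.

### 1.1 Motivations and earlier work

XOR is the natural test case. It appears in [1] at lengths three and four, but belongs to none of the infinite families. All its $2^{k-1}$ falsifying assignments are isolated. This alone is no obstruction, since the "binary distinct" clause of [1] has $2^{k/2}$ isolated falsifying assignments.

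The only negative result in [1] is a comparison between the numbers of matrices and of truth tables. As $4k^2-2k$ entries of the matrix matter, this comparison first applies at $k=8$. We know of no later work on the question.

In the terminology of Skyum and Valiant [2], an encoding is close to a projection of bipartite perfect matching. Lower bounds are known for related models which limit the number of occurrences of the variables, such as read-once determinants [3] and contact-rectifier circuits [4]. Here a variable controls a whole row and a whole column, so these bounds do not apply directly. The analogous questions for CNF encodings of parity and cardinality constraints are studied in [5, 6, 7].

The closest result to our counting bound is the Satisfiability Coding Lemma of Paturi, Pudlák and Zane [8], by which a 2-CNF on $n$ variables has at most $2^{n/2}$ isolated solutions. The subcubes and projections contained in solution sets of 2-CNFs are studied in [9, 10]. Section 4 proceeds by reduction to 2-CNFs.

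### 1.2 Definition of compact and padded encodings

A *clause of length $k$* is any Boolean function of $u_1,\dots,u_k$. The clause $\mathrm{XOR}_k$ is satisfied when the *weight*, that is, the number of true variables, is odd.

We identify an assignment $x$ with its set of true literals $x_1,\dots,x_k$, where $x_i\in\{\bar u_i,u_i\}$. Flipping variable $i$ gives $x^i$, flipping $i$ and $j$ gives $x^{ij}$, and so on. A *zero* of a clause is a falsifying assignment. A zero $x$ is *isolated* if every $x^i$ is satisfying. A *subcube* of dimension $d$ is obtained by fixing all but $d$ variables.

| **Compact encoding of a clause $f$** | |
|---|---|
| data | a $0/1$ matrix $W$ with rows and columns indexed by the $2k$ literals |
| condition | for every $x$, the principal minor on $x$ has a perfect matching if and only if $x$ satisfies $f$ |

This is the notion of encoding used in Section 4 and in the Appendix of [1].

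We read $W$ as the adjacency matrix of a digraph $D$ on the literals, with loops allowed. Arcs between $u_i$ and $\bar u_i$ play no role and are deleted. Let $D[x]$ be the subgraph induced by $x$. A perfect matching of the minor is then a *cycle factor* of $D[x]$: a set of disjoint directed cycles covering all vertices. A loop counts as a cycle. We usually name the vertices of $D[x]$ by their variables $1,\dots,k$. Reversing all arcs of $D$ does not change the clause.

An *encoding with $h$ constant blocks* is a compact encoding of a clause of length $k+h$ which becomes $f$ when its last $h$ variables are given fixed values. Equivalently, $D$ has $h$ further *constant vertices*, which are present in every $D[x]$.

### 1.3 Statement of the results

**Theorem 1.** *$\mathrm{XOR}_k$ has a compact encoding if and only if $k\le5$.*

Write $V(n,r)=\sum_{i\le r}\binom ni$.

**Theorem 2.** *Suppose that a clause of length $k$ has an encoding with $h$ constant blocks, and that its zeros contain no subcube of dimension $d+1$. Then the number of its zeros is at most*
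$$2^{k/2+2d+1}\,V(k,d)\,V(2k+h,\,d+h+1)^2 .$$

For $d+h=o(k)$ this is $2^{k/2+o(k)}$. The binary distinct clause, which says that two words of length $k/2$ differ, has $d=h=0$ and $2^{k/2}$ zeros. So the exponent cannot be lowered.

**Theorem 3.** *$\mathrm{XOR}_k$ has an encoding with $2k$ constant blocks. For large $k$, it has none with at most $k/15$ constant blocks.*

**Theorem 4.** *There is a constant $k_0$ such that the following holds for $k\ge k_0$ and $0\le w\le k$. If a clause of length $k$ has a compact encoding, and all assignments of weight $w$ are isolated zeros, then $w\in\{0,1,k-1,k\}$. For these four values, the clause "the weight is not $w$" has a compact encoding.*

## 2 Encoding of the XOR clause up to length five

For $k=1$, put a loop on $u_1$. For $k=2$, join the two variables in both directions when their values differ. The cases $k=3,4$ are in the Appendix of [1], the latter under truth table 27030.

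For $k=5$, let $j$ and $l$ denote distinct elements of $\{2,3,4\}$, and take these arcs:

- $j\to l$ if variables $j$ and $l$ have the same value;
- $j\to1$ if variables $j$ and $1$ have the same value, and $1\to j$ otherwise;
- $1\to5$ and $5\to j$ for all $j$, if $u_5$ is true;
- $5\to1$ and $j\to5$ for all $j$, if $u_5$ is false.

In the order $\bar u_1,u_1,\dots,\bar u_5,u_5$, the matrix is
$$
W=\left(\begin{array}{cc|cc|cc|cc|cc}
0&0&0&1&0&1&0&1&0&1\\
0&0&1&0&1&0&1&0&0&1\\ \hline
1&0&0&0&1&0&1&0&1&0\\
0&1&0&0&0&1&0&1&1&0\\ \hline
1&0&1&0&0&0&1&0&1&0\\
0&1&0&1&0&0&0&1&1&0\\ \hline
1&0&1&0&1&0&0&0&1&0\\
0&1&0&1&0&1&0&0&1&0\\ \hline
1&1&0&0&0&0&0&0&0&0\\
0&0&1&1&1&1&1&1&0&0
\end{array}\right).
$$

Let $J\subseteq\{2,3,4\}$ be the set of variables whose value differs from that of $u_1$. Then $|J|$ has the parity of the weight of $(u_1,\dots,u_4)$. Writing $\{2,3,4\}=\{j,l,m\}$, the table gives a cycle factor or an obstruction in every case.

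| $J$ | $u_5$ true | $u_5$ false |
|---|---|---|
| $\emptyset$ | $(1\,5\,2\,3\,4)$ | no arc leaves $1$ |
| $\{j\}$ | no arc leaves $j$ | $(1\,j\,5)(l\,m)$ |
| $\{l,m\}$ | $(1\,5\,j)(l\,m)$ | no arc enters $j$ |
| $\{2,3,4\}$ | no arc enters $1$ | $(1\,2\,3\,4\,5)$ |

A cycle factor exists exactly when the total weight is odd.

## 3 Proof that longer XOR clauses have no compact encoding

We shall charge every zero of XOR to a different row or column of $W$. This gives $2^{k-1}\le4k$.

### 3.1 Certificates for zeros

By the Frobenius–König theorem [11], an $n\times n$ matrix has no perfect matching if and only if it has an all-zero submatrix $S\times T$ with $|S|+|T|=n+1$. Put $P=S\cap T$, $A=S\setminus T$ and $B=T\setminus S$, and let $N$ be the remaining vertices. Thus, with or without constant vertices, $x$ is a zero if and only if the vertices of $D[x]$ have a partition into $P,N,A,B$ such that
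$$|P|=|N|+1,\qquad\text{no arc goes from }P\cup A\text{ to }P\cup B. \tag{1}$$
The certificate remains valid if variables in $N$ are flipped.

For the rest of this section the encoding is compact. If $x$ is an isolated zero, then $N=\emptyset$ and $P$ is a single vertex $c$. We call a partition $(A,c,B)$ with no arc from $A\cup\{c\}$ to $B\cup\{c\}$ a *splitting* of $x$.

Call a vertex *cyclic* if it lies on a directed cycle, and *acyclic* otherwise. The vertex $c$ of a splitting is acyclic, so **every isolated zero has an acyclic vertex**.

Conversely, let $c$ be acyclic. Let $R^+$ be the set of other vertices reachable from $c$, and $R^-$ the set of other vertices which reach $c$. These sets are disjoint. There is a splitting with $A=R^+$, and one with $B=R^-$.

**Lemma 1.** *Let $(A,c,B)$ be a splitting of an isolated zero $x$, and let $v\ne c$. Every cycle factor of $D[x^v]$ covers $A\cup\{c,v\}$ by a path from $c$ to $v$ and cycles inside $A$. It covers $B\cup\{c,v\}$ by a path from $v$ to $c$ and cycles inside $B$. The interiors of the two paths lie in $A$ and in $B$ respectively.*

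*Proof.* The digraphs $D[x]$ and $D[x^v]$ agree away from $v$. Since $c$ is acyclic in $D[x]$, its cycle in the factor contains $v$. Followed forwards from $c$, this cycle stays in $A$ until it meets $v$. Followed backwards, it stays in $B$ until it meets $v$. The other cycles avoid $c$ and $v$, and cannot pass from $A$ to $B$. ∎

In particular, for $v\in B$ the literal $\bar x_v$ is an out-neighbour of some $x_i$ with $i\in A\cup\{c\}$, while $x_v$ is not. Hence
$$\text{the literals of }x\text{ on }A\cup\{c\}\text{ determine }x. \tag{2}$$

### 3.2 An exchange lemma

**Lemma 2.** *Let $(A,c,B)$ be a splitting of an isolated zero $x$. Let $i,j\in A$ be distinct, and let $l\in B$. Suppose that $x^{il}$ and $x^{jl}$ are isolated zeros, and that $c$ reaches $j$ in $D[x]$ by a path avoiding $i$. Then every vertex of $B\cup\{c\}$ is cyclic in $D[x^{il}]$.*

*Proof.* By Lemma 1, in $D[x^l]$ the set $B\cup\{c\}$ is covered by a path $Q$ from $l$ to $c$ and some cycles. The same path and cycles exist in $D[x^{il}]$ and in $D[x^{jl}]$.

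Suppose that $c'\in B\cup\{c\}$ is acyclic in $D[x^{il}]$. Then $c'$ lies on $Q$. Let $B'$ be the set of other vertices which reach $c'$ in $D[x^{il}]$. It contains all vertices of $Q$ before $c'$.

In $D[x^{il}]$, the vertex $c'$ reaches $c$ along $Q$. Moreover $c$ reaches $i$, by Lemma 1 for $x^i$, and reaches $j$, by hypothesis. Both paths lie in $A\cup\{c\}$ and are unaffected by the flip of $l$. Since $c'$ is acyclic, we conclude that $i,j\notin B'$.

Apply Lemma 1 to the zero $x^{il}$, its splitting $(A',c',B')$, and $v=j$. In $D[x^{ijl}]$, the set $B'\cup\{j,c'\}$ is covered by a path $Q'$ from $j$ to $c'$ and some cycles. This set does not contain $i$, so the same path and cycles exist in $D[x^{jl}]$.

Finally, by Lemma 1 for $x^j$, in $D[x^{jl}]$ the set $A\cup\{c\}$ is covered by a path $Q''$ from $c$ to $j$ and some cycles.

The paths $Q''$ and $Q'$, followed by the part of $Q$ from $c'$ to $c$, form a closed walk in $D[x^{jl}]$. Every vertex lies on this walk or on one of the cycles listed above. So $D[x^{jl}]$ has no acyclic vertex, which is impossible for an isolated zero. ∎

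By reversing all arcs we obtain a *reversed* Lemma 2, in which $A$ and $B$ exchange roles.

**Lemma 3.** *In a compact encoding of $\mathrm{XOR}_k$, every zero has a splitting with $|A|\le1$ or $|B|\le1$.*

*Proof.* Take a splitting $(A,c,B)$ of a zero $x$. If no arc leaves $c$, or no arc enters $c$, there is a splitting with an empty side. Otherwise choose an out-neighbour $j\in A$ and an in-neighbour $m\in B$ of $c$.

Suppose that there are $i\in A\setminus\{j\}$ and $l\in B\setminus\{m\}$. The assignments $x^{il}$, $x^{jl}$ and $x^{im}$ are isolated zeros. By Lemma 2, all of $B\cup\{c\}$ is cyclic in $D[x^{il}]$. By the reversed lemma, so is all of $A\cup\{c\}$. But $x^{il}$ must have an acyclic vertex. ∎

### 3.3 Counting the zeros

We show that at most $2k$ zeros of $\mathrm{XOR}_k$ have a splitting with $|A|\le1$, by charging each of them to a literal. Say that a literal *forks* at a variable if both literals of that variable are among its out-neighbours.

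**Case 1: some vertex $c$ has no outgoing arc in $D[x]$.** Charge $x$ to $x_c$. There is a splitting with $A=\emptyset$, so $x_c$ determines $x$ by (2). This literal has no loop and no fork.

Outside Case 1 we have $A=\{a\}$. Put $p=x_c$ and $q=x_a$. Both have an outgoing arc in $D[x]$, so $p\to q$ and $q$ has a loop. Lemma 1 with $v=a$ gives $p\to\bar q$. Thus $p$ forks at $a$. It has no loop, and it forks nowhere else, because it has no arc to $x_v$ for $v\in B$.

**Case 2: $\bar q$ has no loop.** Charge $x$ to $p$. This literal determines $a$ as its only fork, and $q$ as the only literal of $a$ with a loop. By (2) it determines $x$.

**Case 3: $\bar q$ has a loop.** Charge $x$ to $q$. Let $v\in B$, and take a cycle factor of $D[x^v]$. If it covered $a$ by a loop, we could substitute the loop at $\bar q$ and obtain a cycle factor for the zero $x^{av}$. So, by Lemma 1, it contains $c\to a\to v$. Hence $q\to\bar x_v$ for every $v\in B$.

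Any zero charged to $q$ in Case 3 contains $q$ and no other out-neighbour of $q$. It therefore agrees with $x$ on the $k-1$ variables of $B\cup\{a\}$, and by parity it equals $x$.

The three cases charge disjoint kinds of literals: those with neither a loop nor a fork, those with a fork but no loop, and those with a loop. So no literal is charged twice.

By reversal, at most $2k$ zeros have a splitting with $|B|\le1$. Lemma 3 now gives
$$2^{k-1}\le4k,$$
which fails for every $k\ge6$. Together with Section 2, this proves Theorem 1. ∎

## 4 Encodings with constant blocks

With constant vertices, the set $N$ in (1) need not be empty even for an isolated zero, and Lemma 2 is no longer available. Instead we bound the number of zeros which share the same $P$ and $N$.

### 4.1 Formulas of width two

The case $d=0$ of the next lemma is due to [8]. The extension is an elementary use of the implication graph of [12]; compare [9, 10].

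**Lemma 4.** *If the solutions of a 2-CNF on $n$ variables contain no subcube of dimension $d+1$, there are at most $2^{n/2}V(n,d)$ of them.*

*Proof.* After negating some variables, we may assume that the all-false assignment is a solution. Every disjunction is then an implication $u_i\Rightarrow u_j$, or consists of negative literals. View solutions as sets of true variables. Each solution is closed under the implications, and every closed subset of a solution is a solution.

Call the strong components of the implication digraph *classes*. A solution is the closure of its *initial* classes, those not implied by another of its classes. Deleting any collection of initial classes leaves a solution. So at most $d$ initial classes are singletons. There are at most $n/2$ non-singleton classes in all, and the bound follows. ∎

### 4.2 Networks

A *network* on $n$ variables is a digraph whose vertices are two terminals $s$ and $t$, the $2n$ literals, and any number of constant vertices. An assignment *blocks* the network if there is no path from $s$ to $t$ through true literals and constant vertices.

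**Lemma 5.** *If the set $Z$ of blocking assignments contains no subcube of dimension $d+1$, then $|Z|\le2^{n/2+2d+1}V(n,d)$.*

*Proof.* Given a partial assignment, call a literal of an unassigned variable *$s$-visible* if $s$ reaches it through constant vertices and literals already made true. Define *$t$-visible* in the same way, with paths towards $t$.

The *forward search* on $x$ starts from the empty assignment. As long as some unassigned variable has both literals $s$-visible, it reads the value in $x$ of the first such variable. This defines a decision tree. The *backward search* also starts from the empty assignment, and uses $t$-visibility.

Let $\alpha(x)$ and $\beta(x)$ be the sets of variables read by the two searches. Under $x$, the true literals on $\alpha(x)$ are reachable from $s$, and those on $\beta(x)$ reach $t$. So these sets are disjoint for $x\in Z$. By symmetry, at the cost of a factor 2, it suffices to count the $x\in Z$ with $|\alpha(x)|\le|\beta(x)|$.

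Fix a leaf of the forward tree, of depth $a$, reached by such an $x$. From now on $s$-visibility refers to this leaf. We describe $x$ in four steps.

1. Each unread variable has at most one $s$-visible literal. Every extension of the leaf which makes all these literals false is blocking. So at most $d$ unread variables have no $s$-visible literal. Specify their values, in at most $2^d$ ways.

2. The backward search on $x$ is now determined. Indeed, a variable which it reads lies outside $\alpha(x)$ and has both literals $t$-visible. Either its value was specified in step 1, or it has an $s$-visible literal, which must be false because $x$ is blocking. From now on $t$-visibility refers to the leaf reached by this search.

3. As in step 1, at most $d$ variables outside $\beta(x)$ have no $t$-visible literal. Specify those still unassigned, in at most $2^d$ ways. Each remaining variable has an $s$-visible literal and a $t$-visible literal. If the two coincide, that literal is false in $x$, and we fix the variable accordingly.

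4. At most $n-|\alpha(x)|-|\beta(x)|\le n-2a$ variables are still free. Each has one literal $s$-visible and the other $t$-visible. Consider a path from $s$ to $t$ under some extension. List $s$, then the literals of free variables on the path, then $t$. Count $s$ as $s$-visible and $t$ as $t$-visible. Somewhere in the list, an $s$-visible entry is immediately followed by a $t$-visible one. These two entries give a walk from $s$ to $t$ using at most two literals of free variables. Hence the blocking extensions are the solutions of a 2-CNF.

By Lemma 4, the leaf contributes at most $4^d\,2^{(n-2a)/2}\,V(n,d)$ assignments. The sum of $2^{-a}$ over the leaves of a decision tree is 1, and the lemma follows. ∎

### 4.3 Proof of Theorem 2

For each zero $x$ choose a certificate (1), and regard $P$ and $N$ as sets of vertices of $D$. The variables in $N$ span a subcube of zeros, so $N$ contains at most $d$ literals. Hence $|N|<|P|\le d+h+1$, and at most $V(2k+h,d+h+1)^2$ pairs $(P,N)$ occur.

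Fix such a pair, and consider the assignments which make all literals of $P\cup N$ true. Form a network from the literals of the other variables and the constant vertices outside $P\cup N$, with the arcs of $D$. Join $s$ to the out-neighbours of $P$, and the in-neighbours of $P$ to $t$. Note that there is no arc inside $P$.

A zero with this pair blocks the network, since a path which leaves $P$ and avoids $N$ stays in $A$.

Conversely, every blocking assignment gives a zero. Otherwise, take a cycle factor, and send each vertex of $P$ to the next vertex of $P\cup N$ on its cycle. This would be an injection of $P$ into $N$.

The blocking assignments therefore contain no subcube of dimension $d+1$. Apply Lemma 5 and sum over the pairs. ∎

### 4.4 Modular clauses

**Corollary.** *There is a constant $\gamma>0$ such that, for large $k$, for $2\le m\le\gamma k$ and for every $r$, the clause "the weight is $r$ modulo $m$" has no encoding with at most $\gamma k$ constant blocks.*

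*Proof.* Every subcube of dimension $m-1$ contains a satisfying assignment. No two satisfying assignments are adjacent, so there are at least $2^{k-1}$ zeros. For $d,h\le\gamma k$ and large $k$, the bound of Theorem 2 is $2^{(1/2+O(\gamma\log(1/\gamma)))k}$. This is less than $2^{k-1}$ when $\gamma$ is small. ∎

### 4.5 Proof of Theorem 3

**Lower bound.** We repeat Section 4.3 with $d=0$, so that $N$ consists of constant vertices. There are at most $3^h$ ways to distribute the constant vertices among $P$, $N$ and the rest. The set $P$ also contains $r\le h+1$ literals, which can be chosen in $\binom kr2^r$ ways, and the network then has $k-r$ variables. By Lemma 5,
$$2^{k-1}\le3^h\sum_{r\le h+1}\binom kr2^r\,2^{(k-r)/2+1}\le 3^h\,2^{(k+h+3)/2}\,V(k,h+1).$$
Let $H$ be the binary entropy. For $h\le k/15$, the base-2 logarithm of the right side is at most
$$\Big(\frac12+\frac{\log_23+1/2}{15}+H\big(\tfrac1{15}\big)+o(1)\Big)k<0.993\,k$$
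for large $k$, a contradiction.

**Upper bound.** We implement the usual two-state automaton for parity, in terms of rows and columns. Take constant columns $e_i,o_i$ for $0\le i\le k$, and constant rows $p_i,p'_i$ for $1\le i\le k$. Row $p_i$ is adjacent to $o_{i-1}$ and $o_i$. Row $p'_i$ is adjacent to $o_{i-1}$ and $e_i$. The literals have the following adjacencies.

| literal | its row is adjacent to | its column is adjacent to |
|---|---|---|
| $\bar u_i$ | $e_{i-1},\ e_i$ | $p'_i$ |
| $u_i$ | $e_{i-1},\ o_i$ | $p_i$ |

Under any assignment, the column of $x_i$ must be matched to its only neighbour. What remains consists of two disjoint paths, each with $k$ rows and $k+1$ columns. The path starting at $e_0$ ends at $e_k$ exactly when the weight is even.

Now delete the columns $e_0$ and $e_k$ from the construction. For odd weight, each path loses one end and has a perfect matching. For even weight, one path is untouched and has none. There remain $2k$ constant rows and $2k$ constant columns, which we pair arbitrarily into $2k$ constant vertices. ∎

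In particular, $\mathrm{XOR}_6$ is a restriction of a clause of length 18 which has a compact encoding. So fixing variables does not preserve the existence of a compact encoding.

## 5 Clauses which forbid a single weight

The clause "the weight is exactly $w$" is a range clause, and always has a compact encoding [1]. We now prove Theorem 4, which concerns its negation.

For $w=0$ the negation is the ordinary SAT clause, encoded in [1]. For $w=1$, put a loop on each negative literal, and an arc from each positive literal to every other positive literal. Negating all variables gives $w=k$ and $w=k-1$.

For the converse, take a compact encoding in which all assignments of weight $w$ are isolated zeros. By the same symmetry we may assume $2\le w\le k/2$, and we derive a contradiction for large $k$. For each $x$ of weight $w$, fix an acyclic vertex $c$, with its sets $R^+$ and $R^-$.

### 5.1 Two local constraints

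**Lemma 6.** *If $R^+$ contains two variables with the same value, then at most one variable outside $R^+\cup\{c\}$ has the opposite value. The same holds for $R^-$.*

*Proof.* Use the splitting $(R^+,c,B)$. Among the variables of $R^+$ with the repeated value, let $j$ be one at least distance from $c$, and let $i$ be another. Then $c$ reaches $j$ by a path avoiding $i$.

Let $L\subseteq B$ consist of the variables with the opposite value, and suppose that $|L|\ge2$. For $l\in L$, the assignments $x^{il}$ and $x^{jl}$ have weight $w$. By Lemma 2, all of $B\cup\{c\}$ is cyclic in $D[x^{il}]$. For a contradiction, it remains to choose $l$ so that all of $R^+$ is cyclic too.

If $L$ meets $R^-$, let $m\in L\cap R^-$ be at least distance to $c$, and take $l\in L\setminus\{m\}$. Then $m$ reaches $c$ by a path avoiding $l$, and the reversed Lemma 2 applies.

Otherwise take any $l\in L$, and a cycle factor of $D[x^i]$. Apply Lemma 1 to the two splittings with $A=R^+$ and with $B=R^-$. It shows that the cycles of the factor which meet $R^+$ lie within $R^+\cup\{c\}\cup R^-$. They avoid $l$, and so persist in $D[x^{il}]$. ∎

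**Lemma 7.** *Let $y$ have weight $w-1$, and let $c$ be any variable. There are at most two false variables $i\ne c$ of $y$ such that $c$ is acyclic in $D[y^i]$.*

*Proof.* Colour each such $i$ according to whether $c$ reaches $i$ in $D[y^i]$. Take two of them, $i$ and $j$. The assignment $y^{ij}$ is satisfying, so $c$ lies on a cycle of $D[y^{ij}]$. This cycle contains both $i$ and $j$, since otherwise it would exist in $D[y^i]$ or $D[y^j]$.

Say that, starting from $c$, it meets $i$ first. Then $c$ reaches $i$ in $D[y^i]$. Also $j$ reaches $c$ in $D[y^j]$, so $c$ does not reach $j$ there. Thus any two such variables have different colours. ∎

### 5.2 Counting the assignments of weight $w$

Call a set of variables *small* if it contains at most one true and at most one false variable of $x$.

Suppose that neither $R^+$ nor $R^-$ is small. By Lemma 6, they repeat the same value. At most two variables other than $c$ have the opposite value, and if there are two, one lies in $R^+$ and one in $R^-$. Since $k-w\ge4$, this opposite value is True. So every $x$ of weight $w$ belongs to one of three types:

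- **(i)** $R^+$ or $R^-$ is small;
- **(ii)** $w\le3$ and $c$ is true;
- **(iii)** $w=2$, with one true variable in $R^+$ and the other in $R^-$.

By (2) and its reversal, an assignment of type (i) is determined by at most three literals, so there are $O(k^3)$ of them. This settles $w\ge4$, where $\binom kw\ge\binom k4$. From now on $w\in\{2,3\}$.

**Type (i) occurs $O(k^{w-1})$ times.** By reversal, we may assume that $R^+$ is small. Call a literal *thin* if it has at most four negative out-neighbours in $D$. The literals of $x$ on $R^+\cup\{c\}$ are thin: a negative out-neighbour belongs either to one of the $w$ true variables, or to the only false variable of $R^+$.

For a thin literal $p$, let $\Gamma(p)$ consist of the variables of $p$, of its negative out-neighbours, and of the negative out-neighbours of its thin negative out-neighbours. Then $|\Gamma(p)|\le21$.

Let $p=x_c$, and let $q$ be the positive literal of $x$ on $R^+$, if there is one. The negative literal on $R^+$, if there is one, is an out-neighbour of $p$ or $q$. By Lemma 1, the negative literal of each true variable outside $R^+\cup\{c\}$ is an out-neighbour of one of these at most three literals. So all true variables lie in $\Gamma(p)\cup\Gamma(q)$, where the second set is omitted if $q$ does not exist.

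This gives $O(k^2)$ assignments, which is enough for $w=3$. For $w=2$, only $O(k)$ assignments have both true variables in a single set $\Gamma$. In each of the others, one true variable is that of $q$, and the second, say $v$, lies in $\Gamma(p)$. There are $O(k)$ pairs $(p,v)$, and for each of them Lemma 7 leaves at most two choices of $q$.

**Type (ii) occurs $O(k^{w-1})$ times.** Flip a true variable other than $c$ and apply Lemma 7. This gives the bound $2(w-1)\binom k{w-1}$.

These two estimates settle $w=3$.

**Type (iii) occurs at most $3k^2/7$ times.** Identify an assignment of weight 2 with its pair of true variables. Write $i\Rightarrow j$ if $x=\{i,j\}$ has $i\in R^+$ and $j\in R^-$. This defines an oriented graph. We claim that, if $i\Rightarrow j$, the only possible $l$ with $i\Rightarrow l\Rightarrow j$ is the vertex $c$ chosen for $x$.

Use the splitting $(R^+,c,B)$ of $x$. If $l\in B\setminus\{j\}$, then $x^{il}=\{l,j\}$. By Lemma 1 for $x^l$ and for $x^i$, the digraph $D[x^{il}]$ is covered by cycles and one path, which starts at $l$. Its chosen acyclic vertex lies on this path, and so either equals $l$ or does not reach $l$. Hence $l\Rightarrow j$ fails. Symmetrically, $i\Rightarrow l$ fails for $l\in R^+\setminus\{i\}$. This proves the claim.

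The oriented graph therefore contains no transitive tournament on four vertices. Every tournament on eight vertices contains one, so the underlying graph has no $K_8$. By Turán's theorem it has at most $3k^2/7$ edges.

For $w=2$ we obtain $\binom k2\le3k^2/7+O(k)$, which is false for large $k$. This completes the proof of Theorem 4. ∎

## 6 Conclusion and perspectives

The XOR entries in the dictionary of [1] extend by exactly one step. Section 2 gives a compact encoding at length five, and Section 3 excludes all greater lengths. Section 4 shows that padding by constants restores the encoding of XOR, at a cost which is necessarily linear. Section 5 shows that, for large $k$, the negation of an exact count has a compact encoding only at the four extreme weights.

Three questions remain open.

1. The shortest clause without a compact encoding has length five or six. We have not decided which.
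2. We have not classified all symmetric clauses. In particular, Theorem 4 says nothing about several consecutive forbidden weights lying between allowed ones.
3. Our lower bounds require any extra blocks to have fixed values. We do not know whether $o(k)$ extra blocks suffice for XOR when the matching is free to choose their values.

## References

[1] S. Caracciolo, D. Fichera and A. Sportiello, *One-in-Two-Matching Problem is NP-complete*, arXiv:cs/0604113 (2006).

[2] S. Skyum and L. G. Valiant, *A complexity theory based on Boolean algebra*, J. ACM 32 (1985).

[3] N. R. Aravind and P. S. Joglekar, *On the expressive power of read-once determinants*, arXiv:1508.06511.

[4] A. A. Razborov, *Lower bounds of the complexity of symmetric Boolean functions of contact-rectifier circuits*, Math. Notes 48 (1990).

[5] M. Gwynne and O. Kullmann, *On SAT representations of XOR constraints*, arXiv:1309.3060.

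[6] G. Emdin, A. S. Kulikov, I. Mihajlin and N. Slezkin, *CNF encodings of parity*, arXiv:2203.01082.

[7] A. Krapivin, B. Przybocki and B. Subercaseaux, *Near-optimal encodings of cardinality constraints*, arXiv:2603.28954.

[8] R. Paturi, P. Pudlák and F. Zane, *Satisfiability Coding Lemma*, Chicago J. Theoret. Comput. Sci. (1999).

[9] R. Paturi, M. E. Saks and F. Zane, *Exponential lower bounds for depth three Boolean circuits*, Comput. Complexity 9 (2000).

[10] N. Talebanfard, *On the structure and the number of prime implicants of 2-CNFs*, arXiv:1408.2662.

[11] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland (1986).

[12] B. Aspvall, M. F. Plass and R. E. Tarjan, *A linear-time algorithm for testing the truth of certain quantified Boolean formulas*, Inform. Process. Lett. 8 (1979).
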